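\documentclass[12pt]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{KENDALL'S SCORE AND RANDOM SIGNS}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\small \textsc{Abstract:}}\footnote{AMS classification 60F05, 62G10} \textsf{Kendall's score of a sequence of random digits is asymptotically normal, with convergence of all moments. We give a short proof, valid for any number of digits with arbitrary probabilities, by letting the sequence grow at both ends.}

\section{Introduction}

The score of a sequence $x_1,x_2,\dots,x_n$ of digits from $\{0,1,\dots,\ell-1\}$ is the number of rising pairs minus the number of falling pairs:
\begin{equation}\label{S}
S\,=\,\sum_{j=1}^n D_j,\qquad\text{where}\qquad D_j\,=\,\sum_{i<j}\sgn(x_j-x_i)
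\end{equation}
and $\sgn 0=0$. For instance, $1\,0\,2\,0$ has the increments $D_j=0,-1,2,-2$ and the score $S=-1$.

Lindqvist \cite{L} studied $S$ for independent digits, so that the numbers of ties are random.\footnote{For prescribed numbers of ties, see \cite{T} and \cite{CJZ}.} For equiprobable digits he calculated the variance and stated that the standardized moments tend to those of the normal law. He proved this convergence for $\ell=2$, where he also allowed unequal probabilities.

Asymptotic normality for general $\ell$ is known from the theory of $U$-statistics; see \cite[Theorem 3.1]{J2}. The simplest earlier proof that I know is by Hoeffding's projection method \cite{H}, which Janson \cite[Remark 5.3]{J1} carried out for the number of inversions. One splits off a weighted sum of independent variables, applies Lyapunov's central limit theorem to it, and discards the remainder by orthogonality and Slutsky's theorem. Convergence of the moments then requires a separate proof of uniform integrability.

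We shall use instead one exact symmetry: \emph{the distribution of $\pm D_1\pm\dots\pm D_n$ does not depend on the signs.} After that, one variance estimate and Taylor's formula give the limit law and all the moments together. The proof needs no projection, no central limit theorem and no bounds for higher moments. It is complete in Sections \ref{gen}--\ref{norm}, where only Cauchy's estimates and the continuity theorem for characteristic functions are quoted.

The decomposition (\ref{S}) is classical for permutations, where the $D_j$ are independent (cf.\ \cite{VM}), and it underlies the recursion in \cite{L}. Averaging over signs is a standard device, see \cite{B}, and a different auxiliary rearrangement of the digits occurs in \cite[Section 3]{J1}. I have not found the above symmetry, for sequences with ties, in the literature.

\section{The Main Results}

Let $x_1,\dots,x_n$ be independent, each taking the value $a$ with probability $p_a<1$. Write $\mu_k(n)=\E S^k$ and $\sigma^2=\mu_2(n)$, and put
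$$\alpha\,=\,1-\sum_a p_a^2,\qquad \beta\,=\,1-\sum_a p_a^3\,>\,0.$$

\noindent\textbf{Theorem.} \emph{The odd moments of $S$ vanish, and
\begin{equation}\label{var}
\sigma^2\,=\,\alpha\,\frac{n(n-1)}{2}\,+\,\beta\,\frac{n(n-1)(n-2)}{9}.
\end{equation}
As $n\to\infty$, the distribution of $S/\sigma$ tends to the standard normal distribution, and for each $k\geq1$
\begin{equation}\label{moments}
\frac{\mu_{2k}(n)}{\sigma^{2k}}\,=\,1\cdot3\cdot5\cdots(2k-1)\,+\,O\Bigl(\frac1n\Bigr).
\end{equation}
The implied constant depends only on $k$ and on a positive lower bound for $\beta$.}

\medskip
Equiprobable digits have $\alpha=1-\ell^{-1}$ and $\beta=1-\ell^{-2}\geq3/4$, so that (\ref{moments}) is then uniform in $\ell\geq2$. Two digits with probabilities $p$ and $q$ have $\alpha=2pq$ and $\beta=3pq$, whence $\sigma^2=pq\,n(n^2-1)/3$. Thus (\ref{var}) contains both variance formulae of \cite{L}.

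The remaining exact formulae of \cite[Section 2]{L}, namely the binary generating function and the fourth moments, play no part in the proof. They are derived for completeness in Section \ref{exact}.

\section{The Generating Function}\label{gen}

Fix signs $\varepsilon_1,\dots,\varepsilon_n$. Write down $x_1,x_2,\dots,x_n$ one at a time, putting $x_j$ at the right end of the row if $\varepsilon_j=+1$ and at the left end if $\varepsilon_j=-1$. The pairs that $x_j$ forms with the digits already written contribute $D_j$ to the score in the first case and $-D_j$ in the second. The finished row therefore has the score
$$\varepsilon_1D_1+\varepsilon_2D_2+\dots+\varepsilon_nD_n.$$
(In the example above, the signs $+,-,+,-$ produce $x_4\,x_2\,x_1\,x_3=0\,0\,1\,2$, with the score $0+1+2+2=5$.)

The row arises from $x_1,\dots,x_n$ by a fixed permutation of the places. Since the digits are independent and identically distributed, its score has the same distribution as $S$. Hence $\E e^{zS}=\E\prod_j e^{z\varepsilon_jD_j}$ for every complex $z$. The average over all $2^n$ choices of signs is
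\begin{equation}\label{cosh}
\boxed{\;\E e^{zS}\,=\,\E\prod_{j=1}^n\cosh(zD_j).\;}
\end{equation}
This is an even function, so the odd moments vanish. Comparing the coefficients of $z^2$, we get
$$\sigma^2\,=\,\E V,\qquad\text{where}\qquad V\,=\,D_1^2+\dots+D_n^2.$$

\section{The Variance}\label{variance}

Expanding the squares gives
\begin{equation}\label{V}
V\,=\,\sum_{j=1}^n\,\sum_{h<j}\,\sum_{i<j}\sgn(x_j-x_h)\sgn(x_j-x_i).
\end{equation}
The $\binom n2$ terms with $h=i$ have the mean $\mathrm P\{x_1\neq x_2\}=\alpha$. For a term with $h\neq i$, let each of its three digits in turn play the role of $x_j$. The three products are, in some order,
$$\begin{array}{rl}
1,\,-1,\,1&\quad\text{if the digits are distinct,}\\
1,\,0,\,0&\quad\text{if exactly two are equal,}\\
0,\,0,\,0&\quad\text{if all three are equal.}
\end{array}$$
Their sum has the mean $\beta$, so by symmetry each has the mean $\beta/3$. There are $2\binom n3$ terms with $h\neq i$, and (\ref{var}) follows.

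The sum (\ref{V}) has at most $n^3$ terms, all of modulus at most $1$. Each term shares an index with at most $9n^2$ terms and is independent of the others. Thus at most $9n^5$ covariances are nonzero, and
\begin{equation}\label{crude}
0\,\leq\,V\,\leq\,n^3,\qquad \Var V\,\leq\,9n^5.
\end{equation}

\section{Passage to the Normal Law}\label{norm}

Fix $R$, let $|z|\leq R$, and let $n$ be large. The implied constants below are nonrandom and depend only on $R$ and on a lower bound for $\beta$. By (\ref{var}) we have $\sigma^{-2}=O(n^{-3})$. By (\ref{crude}), the variable $W=V/\sigma^2-1$ therefore satisfies
$$W\,=\,O(1),\qquad \E W\,=\,0,\qquad \E W^2\,=\,O(1/n).$$
Now $\cosh w=\exp\bigl(w^2/2+O(|w|^4)\bigr)$ for small complex $w$, and $zD_j/\sigma=O(n^{-1/2})$ because $|D_j|<n$. Multiplying the $n$ factors, and then applying Taylor's formula to the exponential, we obtain
\begin{align*}
\prod_{j=1}^n\cosh\frac{zD_j}{\sigma}\,&=\,\exp\Bigl(\frac{z^2}{2}(1+W)+O\Bigl(\frac1n\Bigr)\Bigr)\\
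&=\,e^{z^2/2}\Bigl(1+\frac{z^2}{2}\,W\Bigr)+O\Bigl(W^2+\frac1n\Bigr).
\end{align*}
Take expectations. By (\ref{cosh}),
\begin{equation}\label{limit}
\E e^{zS/\sigma}\,=\,e^{z^2/2}+O\Bigl(\frac1n\Bigr)\qquad\text{uniformly for }|z|\leq R.
\end{equation}

On the imaginary axis, (\ref{limit}) says that the characteristic function of $S/\sigma$ tends pointwise to that of the standard normal law. The continuity theorem gives convergence in distribution. Moreover, $\E e^{zS/\sigma}-e^{z^2/2}$ is entire and is $O(1/n)$ on the unit circle. By Cauchy's estimates its derivative of order $2k$ at the origin is $O(1/n)$ for each fixed $k$, which is (\ref{moments}). The Theorem is proved.

\section{Supplementary Formulae}\label{exact}

\emph{Binary sequences.} For $\ell=2$ we have $\sgn(x_j-x_i)=x_j-x_i$, so that the score is linear in the digits, as observed in \cite{L}:
$$S\,=\,\sum_{j\leq n/2}(n+1-2j)(x_{n+1-j}-x_j).$$
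The differences are independent and take the values $-1,0,1$ with the probabilities $pq,\ p^2+q^2,\ pq$. Each has the fourth cumulant $2pq(1-6pq)$. Let $m$ run through the positive numbers among $n-1,n-3,\dots$; then $\sum m^4=n(n^2-1)(3n^2-7)/30$. Hence
\begin{align*}
\E y^S\,&=\,\prod_m\bigl(pq\,y^{-m}+p^2+q^2+pq\,y^m\bigr),\\
\mu_4(n)\,&=\,3\sigma^4+pq(1-6pq)\,\frac{n(n^2-1)(3n^2-7)}{15}.
\end{align*}

\emph{The fourth moment for equiprobable digits.} Here we use the conditional cumulants, known from \cite{R}. Suppose that the digit $a$ occurs $N_a$ times. MacMahon's formula \cite[Theorem 3.6]{A} states that the falling pairs in such sequences have the generating polynomial
$$\frac{[n]!}{\prod_a[N_a]!},\qquad\text{where}\qquad [m]!\,=\,\prod_{j=1}^m(1+y+\dots+y^{j-1}).$$
The $j$th factor corresponds to a uniform distribution, with second and fourth cumulants $(j^2-1)/12$ and $-(j^4-1)/120$. Given the $N_a$, the score is a constant minus twice the number of falling pairs, and its mean is zero by reversal. Let $U_r=\binom nr-\sum_a\binom{N_a}r$. Since $U_1=0$ and
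\begin{align*}
\sum_{j\leq m}j^2\,&=\,m+3\binom m2+2\binom m3,\\
\sum_{j\leq m}j^4\,&=\,m+15\binom m2+50\binom m3+60\binom m4+24\binom m5,
\end{align*}
the conditional cumulants of $S$ are
$$c_2\,=\,U_2+\tfrac23U_3,\qquad c_4\,=\,-2U_2-\tfrac{20}3U_3-8U_4-\tfrac{16}5U_5.$$
Consequently $\mu_4(n)=\E(3c_2^2+c_4)=3\sigma^4+3\Var c_2+\E c_4$.

Put $u=1/\ell$. The number $U_r$ counts the sets of $r$ places on which the sequence is not constant, so $\E U_r=\binom nr(1-u^{r-1})$. The indicators belonging to two sets $A$ and $B$ are independent if $|A\cap B|\leq1$. Otherwise their covariance is $u^{|A\cup B|-1}-u^{|A|+|B|-2}$. Thus
\begin{gather*}
\Var U_2\,=\,\binom n2(u-u^2),\qquad \Cov(U_2,U_3)\,=\,3\binom n3(u^2-u^3),\\
\Var U_3\,=\,\binom n3(u^2-u^4)+12\binom n4(u^3-u^4).
\end{gather*}
Collecting the terms, we find
\begin{align*}
\mu_4(n)\,=\,3\sigma^4&-(1-u)(2-3u)\binom n2-\frac43(1-u)(5+5u-10u^2-u^3)\binom n3\\
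&-8(1-u)(1+u+u^2-2u^3)\binom n4-\frac{16}5(1-u^4)\binom n5.
\end{align*}
When expanded, this is formula (5) of \cite{L}, which is stated there without proof for $\ell\geq3$.

\end{document}
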